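# Inferring graphs of bounded degree or bounded treewidth from path frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akutsu, Fukagawa, Jansson and Sadakane showed that a tree of bounded degree can be inferred from the frequencies of its labeled paths in time polynomial in its size, provided that the path length and the alphabet are fixed. They left open the complexity for general graphs of bounded degree. This paper solves that case in time linear in the size of the output graph, and decides whether a solution exists in polylogarithmic time. The algorithm also finds a graph nearest to a given vector. Without a degree bound, the problem is polynomial on a minor-closed class exactly when the class has bounded treewidth, assuming E ≠ NE. For unrestricted graphs and binary input, it is NEXP-complete already for paths of length two over a fixed alphabet.

**keywords:** Pre-image; Path frequency; Fixed-parameter algorithm; Integer programming; NEXP-completeness

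## 1 Introduction

A graph kernel represents each graph by a feature vector. When a desirable vector has been computed, for example in the design of a chemical compound, one still needs a graph that has this vector or one close to it. This is the *pre-image problem* [4]. We study it for vectors that count the vertex-labeled paths of length at most $K$ over an alphabet $\Sigma$.

The main theorem of Akutsu, Fukagawa, Jansson and Sadakane [1, Theorem 3] concerns trees of maximum degree at most $D$. For fixed $K$, $\Sigma$ and $D$, their algorithm takes time polynomial in the number $n$ of vertices, with an exponent that grows with these parameters. They asked for the complexity of the same problem for general graphs of bounded degree. Nagamochi [20] gave a polynomial time algorithm for general graphs when $K=1$. For longer paths, algorithms polynomial in $n$ were developed for restricted classes [2, 12], and integer programming has been used as a practical method [3].

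We first answer the question of [1]. For all connected graphs of maximum degree at most $D$, the problem can be solved in $O(n)$ time, and the existence of a solution can be decided in $(\log n)^{O(1)}$ time (Theorem 1). The parameters $K$, $\Sigma$ and $D$ affect only the constant factors. This improves the running time of [1] for trees as well.

Next, we determine when the degree bound can be removed. Dynamic programming handles every minor-closed class of bounded treewidth (Theorem 2). On the other hand, the problem for unrestricted graphs is NEXP-complete for $K=2$ and a fixed alphabet, and has no algorithm polynomial in $n$ unless E = NE (Theorem 3). The value $K=2$ is the least possible by [20]. Under the same assumption, there is no polynomial algorithm for planar graphs with $K=3$ (Theorem 4), which completes the classification of minor-closed classes. All the hardness results of [1] require either $K$ or $\Sigma$ to be unbounded.

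Several related problems have been studied. Bordenave and Coste [6] characterized the collections of trees that occur as neighborhoods in the universal cover of a graph. Čibej et al. [7] used labeled half-edges, edge exchanges and integer programming to construct connected graphs of bounded degree with given degrees and neighbor degree sums. Our algorithm follows this general plan. Its coloring device comes from two-variable logic [22], and its connectivity criterion adapts one of Esparza [11]. Two-variable logic with counting has semilinear spectra [17], and its connected models can be counted in polynomial time under cardinality constraints [18]. Together with our Lemma 1, the latter result would give a decision procedure polynomial in $n$, but with an exponent depending on the parameters.

Concerning lower bounds, Böker et al. [5] proved NP-hardness of reconstruction from the homomorphism counts of certain fixed patterns. Gervens et al. [14] proved NEXP-completeness when the patterns are part of the input, and gave a pseudo-polynomial algorithm for uncolored stars of bounded size. Theorem 3 shows that NEXP-completeness already holds for a fixed set of colored stars with at most two leaves.

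## 2 Problem definitions

We use the definitions of [1]. Graphs are finite, nonempty, simple and undirected, and each vertex $u$ has a label $l(u)\in\Sigma$ and a set of neighbors $\Gamma(u)$. A *path* of length $h\ge0$ is a sequence $(u_0,\dots,u_h)$ in which consecutive vertices are adjacent. As in [1], vertices may repeat, but *tottering* paths, in which $u_i=u_{i+2}$ for some $i$, are excluded. All our results also hold when tottering paths are counted, and we indicate the changes needed.

Let $occ(\omega,G)$ be the number of paths of $G$ with label sequence $\omega$. For $K\ge1$, the feature vector $\boldsymbol f_K(G)$ lists $occ(\omega,G)$ for all words $\omega$ with between $1$ and $K+1$ letters. We denote its dimension by $r$.

**Definition 1** (**GIPF** [1]) *Given $\boldsymbol v$, find a connected graph $G$ with $\boldsymbol f_K(G)=\boldsymbol v$, or report that there is none.*

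**Definition 2** (**GIPF-M** [1]) *Given a rational vector $\boldsymbol v$, find a connected graph $G$ that minimizes $\|\boldsymbol f_K(G)-\boldsymbol v\|_p$, where $p$ is a fixed positive integer.*

In the problems *for* a class of graphs, $G$ ranges over that class. We write $\langle\boldsymbol v\rangle$ for the binary length of $\boldsymbol v$. In GIPF, $n$ is the sum of the coordinates of the one-letter words. We assume that no coordinate exceeds $n^{K+1}$, since otherwise there is no solution. In GIPF-M, a single vertex has error at most $\|\boldsymbol v\|_1+1$. Hence an optimal graph has at most
$$B=\lceil|\Sigma|(2\|\boldsymbol v\|_1+1)\rceil$$
vertices. Running times refer to a RAM in which a vertex number fits in one word.

## 3 Algorithm for graphs of bounded degree

Let $D\ge2$ and $q=D^{2Kr+6}$. We describe graphs as assemblies of finitely many kinds of pieces, characterize the collections of pieces that have a connected assembly, and then optimize over these collections.

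### 3.1 Ports and types

We regard a vector indexed by words as a formal sum of words. Multiplication is concatenation, $1$ is the empty word, and $[\,\cdot\,]_K$ deletes all words with more than $K$ letters.

For adjacent vertices $u,z$, let $\mu(u,z)$ be the sum of $l(u_1)\cdots l(u_h)$ over all paths $(u,u_1,\dots,u_h)$ with $u_1=z$ and $1\le h\le K$. Then
$$\mu(u,z)=\Big[l(z)\Big(1+\sum_{z'\in\Gamma(z)\setminus\{u\}}\mu(z,z')\Big)\Big]_K,\tag{1}$$
$$\boldsymbol f_K(G)=\sum_u l(u)\Big(1+\sum_{z\in\Gamma(u)}\mu(u,z)\Big).\tag{2}$$
System (1) has a unique solution in every graph, because it expresses the coefficient of each word through those of shorter words.

A *profile* is a formal sum of words with $1,\dots,K$ letters and coefficients in $\{0,\dots,D^{K-1}\}$. A *color* is an element of $\{0,\dots,D^2\}$. A *port* is a tuple $\pi=(i,j,\alpha,\beta)$ of two different colors and two profiles, and its *mate* is $\bar\pi=(j,i,\beta,\alpha)$. We write $\alpha_\pi,\beta_\pi$ for the profiles of $\pi$. There are at most $D^{Kr}$ profiles and therefore at most $q$ ports.

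A *type* $\tau$ consists of a label $a$, a color $i$ and a set $S$ of at most $D$ ports. All ports of $S$ must have first entry $i$, their second entries must be distinct, and
$$\beta_\pi=\Big[a\Big(1+\sum_{\pi'\in S\setminus\{\pi\}}\alpha_{\pi'}\Big)\Big]_K\qquad(\pi\in S).\tag{3}$$
The *weight* of $\tau$ is $a(1+\sum_{\pi\in S}\alpha_\pi)$. Its coefficients are at most $D^K\le q$. There are $2^{O(q)}$ types.

A *family* is a finite set of vertices, each with a type and with its own copies of the ports of that type. A *wiring* partitions all these copies into pairs of mates and makes each pair an edge.

**Lemma 1** *Every wiring is a simple graph of maximum degree at most $D$ whose feature vector is the total weight of the family. Every graph of maximum degree at most $D$ arises as a wiring.*

*Proof.* A port $(i,j,\alpha,\beta)$ is joined to a vertex of color $j\ne i$, and different ports of a vertex have different values of $j$. Thus there are no loops or parallel edges.

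Let $\alpha(u,z)$ be the third entry of the port of $u$ on the edge $uz$. It is also the fourth entry of the port of $z$ on this edge. Condition (3) at $z$ therefore says that the profiles $\alpha(u,z)$ satisfy (1). Hence $\alpha(u,z)=\mu(u,z)$, and (2) gives the feature vector.

Conversely, a graph of maximum degree at most $D$ can be colored greedily with $D^2+1$ colors so that vertices at distance one or two receive different colors. For each edge $uz$, give $u$ the port consisting of the color of $u$, the color of $z$, $\mu(u,z)$ and $\mu(z,u)$. Condition (3) follows from (1). □

### 3.2 Connected wirings

A *marked type* is a type with exactly one marked port, which is intended to lead to the parent in a spanning tree. A marked type is *attachable* to a list if the mate of its marked port is an unmarked port of some member of the list.

A *seed* is a list $\theta_0,\dots,\theta_k$ with $k\le q$, in which $\theta_0$ is a type with no mark and each $\theta_j$ with $j\ge1$ is a marked type attachable to $\theta_0,\dots,\theta_{j-1}$.

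Consider a family consisting of one vertex $s_j$ for each member $\theta_j$ of a seed, together with any number of further vertices whose marked types are attachable to the seed. Let $a_\pi$ and $b_\pi$ be its numbers of marked and unmarked copies of $\pi$. We call the family *admissible* if
$$a_\pi\le b_{\bar\pi}\quad\text{and}\quad a_\pi+b_\pi=a_{\bar\pi}+b_{\bar\pi}\qquad\text{for all }\pi.\tag{4}$$

**Lemma 2** *Every connected graph of maximum degree at most $D$ is a wiring of an admissible family. Every admissible family with $n'$ vertices has a connected wiring, which can be found in $q^{O(1)}n'$ time.*

*Proof.* Represent the graph as in Lemma 1 and choose a spanning tree with root $s_0$. At every other vertex, mark the port leading to its parent. Then (4) holds.

Scan the vertices with parents before children. Select the root, and select each vertex having an unmarked port that was not unmarked at any earlier vertex. At most $q$ vertices besides the root are selected. The mate of the marked port of a vertex is unmarked at its parent, and hence at some earlier selected vertex. Thus the selected vertices form a seed to which all the others are attachable.

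Conversely, take an admissible family. By (4), we can assign to each marked copy its own unmarked copy of the mate. This gives every vertex other than $s_0$ a parent. The parent function may have cycles, which we now remove.

First choose one vertex on each cycle and group the chosen vertices by their marked ports. Within each group, permute the assigned copies cyclically. This merges the cycles of the group into one, so at most $q$ cycles remain.

Define the *rank* of a vertex other than $s_0$ as the least $j$ such that the mate of its marked port is unmarked at $s_j$. For $j\ge1$, the vertex $s_j$ has rank less than $j$. Among all vertices on cycles, let $z$ have the least rank $j$, and let $\pi$ be its marked port. Then $s_j$ is on no cycle. Assign to $z$ the unmarked copy of $\bar\pi$ at $s_j$. If this copy was assigned to a vertex $u$, give $u$ the copy released by $z$. Such a vertex $u$ was on no cycle, since its parent was on none.

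This exchange destroys the cycle through $z$ and preserves the other cycles. A new cycle must contain $z$ or $u$. From $u$, the parent function now follows the old cycle to $z$, and from $z$ it goes to $s_j$. Hence there is at most one new cycle, and it contains $s_j$. Consequently, either the number of cycles decreases, or it stays the same and the least rank on a cycle decreases. After at most $q(q+1)$ exchanges, the parent function is a spanning tree. Each exchange takes $q^{O(1)}n'$ time.

Finally, (4) implies that equally many copies of $\pi$ and $\bar\pi$ remain unused. Pairing them arbitrarily completes a connected wiring. □

### 3.3 Finding an optimal family

By Lemmas 1 and 2, the feature vectors of connected graphs of maximum degree at most $D$ are exactly the total weights of admissible families. To find the one nearest to $\boldsymbol v$, we use three known results.

- If a vector is a nonnegative integer combination of vectors in $\mathbb Z^d$ whose entries have absolute value at most $\Delta$, then it is such a combination of at most $2d\log_2(4d\Delta)$ of them [10].
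- If an integer matrix $A$ has $d$ rows and entries of absolute value at most $\Delta$, then every element of its Graver basis has $\ell_1$-norm at most $(2d\Delta+1)^d$ [9]. The Graver basis consists of the nonzero integer kernel vectors that are not sums of two nonzero integer kernel vectors from a common orthant.
- Given $A$ and its Graver basis, an integer-valued separable convex function, presented by a comparison oracle, can be minimized over the integer solutions of $A\boldsymbol x=\boldsymbol b$ in a box, or infeasibility detected. The time is polynomial in the binary length of these data and of the largest absolute function value in the box ([16]; see also [21, Lemmas 3.9 and 3.10]).

Associate with each marked type the vector of its contributions to the numbers $a_\pi$, $b_\pi$ and to the total weight. It has at most $3q$ entries, each at most $q$. By the first result, it suffices to use $O(q\log q)$ different marked types outside the seed. We enumerate all seeds and all sets of this many attachable marked types. There are $2^{q^{O(1)}}$ choices.

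For each choice, form an integer program whose variables are the multiplicities of these marked types, slack variables for (4), and the coordinates $y_\omega$ of the total weight. Its equations express (4) and define the $y_\omega$. All variables may be restricted to $[0,qB]$. The objective is $\sum_\omega|y_\omega-v_\omega|^p$, with denominators cleared.

The dimensions and entries of the matrix are $q^{O(1)}$. By the second result, exhaustive search finds its Graver basis in $2^{q^{O(1)}}$ time. By the third, the program is solved in $2^{q^{O(1)}}\langle\boldsymbol v\rangle^{O(1)}$ time. We keep the best family and apply Lemma 2. GIPF has a solution exactly when the optimum is zero.

To restrict the output to trees, add the equation $|E|=|V|-1$. It is linear in the $y_\omega$, since the one-letter coordinates sum to $|V|$ and the two-letter coordinates sum to $2|E|$. We have proved the following.

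**Theorem 1** *Let $q=D^{2Kr+6}$. For graphs of maximum degree at most $D$, the solvability of GIPF and the optimal feature vector for GIPF-M can be determined in*
$$2^{q^{O(1)}}\langle\boldsymbol v\rangle^{O(1)}$$
*time. A solution graph can be constructed in $q^{O(1)}$ further time per vertex. The constants in the exponents do not depend on $K$, $\Sigma$ or $D$. The same holds for trees of maximum degree at most $D$.*

**Corollary 1** *For fixed $K$, $\Sigma$ and $D$, GIPF for graphs of maximum degree at most $D$ is decided in $(\log n)^{O(1)}$ time and solved in $O(n)$ time. For fixed $K$ and $\Sigma$, there is an $\varepsilon>0$ such that it is solved in time polynomial in $n$ whenever $D\le(\log n)^{\varepsilon}$.*

In the tottering case, the sums in (1) and (3) run over all neighbors and all ports, respectively. Nothing else changes.

## 4 Algorithm for graphs of bounded treewidth

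We now allow arbitrary degrees and fix a bound $w\ge1$ on the treewidth. The algorithm combines the idea of a table of attainable vectors [1] with the standard algebra of graphs with terminals [8].

A *terminal graph* is a labeled graph in which some vertices carry distinct numbers from $\{0,\dots,w\}$. The operation *forget* removes one number. The operation *join* takes the disjoint union of two terminal graphs and identifies terminals with equal numbers. We allow a join only if identified vertices have equal labels and no parallel edges result.

Start from single terminals and single edges between terminals. The graphs generated by the two operations are exactly those of treewidth at most $w$ [8]. Every intermediate graph is a subgraph of the final one.

The *signature* of a terminal graph records the following data:

- the terminal numbers in use, their partition by connected components, and the total number of components;
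- for each word $\omega$ with at most $K+1$ letters and all $i,j\in\{0,\dots,w,*\}$, the number of paths with label sequence $\omega$ from $i$ to $j$, where $*$ stands for any nonterminal vertex.

**Lemma 3** *The signatures of the operands determine whether an operation is allowed, and they determine the signature of its result.*

*Proof.* For a forget operation, we add the counts for the forgotten number to those for $*$ and delete that number from the partition.

For a join, the counts of paths of lengths zero and one give the labels and adjacencies of the terminals, and so decide whether it is allowed. Components merge only through common terminals, which determines the new partition and the number of components. The counts for length zero are immediate.

A path of positive length splits uniquely into maximal segments that lie alternately in the two operands and meet at common terminals. Conversely, every such concatenation of paths is a path. Indeed, at a change of operand, the two consecutive edges are distinct edges of a simple graph, so no tottering occurs. Each new count is therefore a fixed sum of products of old counts. □

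Graphs with at most $n$ vertices have $n^{O(Krw^2)}$ signatures, since each count is at most $n^{K+1}$. We close the set of initial signatures under the two operations, discard results with more than $n$ vertices, and keep one representative graph for each signature. By Lemma 3 and induction on the construction, this finds the signature of every generated graph with at most $n$ vertices. A signature determines both connectivity and $\boldsymbol f_K$, so inspecting the table solves GIPF. For GIPF-M, we use $B$ in place of $n$.

The output can also be required to belong to a fixed minor-closed class. Such a class has finitely many excluded minors [24], so it is definable in monadic second-order logic. Membership is therefore decided by a finite set of states that can be updated under join and forget [8]. We append this state to the signature and obtain:

**Theorem 2** *Fix $K$, $\Sigma$ and a nonempty minor-closed class $\mathcal C$ of bounded treewidth. Then GIPF for $\mathcal C$ is solved in time polynomial in $n$, and GIPF-M for $\mathcal C$ in time polynomial in $\|\boldsymbol v\|_1+\langle\boldsymbol v\rangle$. In particular, this holds for trees of arbitrary degree.*

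The same proof applies when tottering paths are counted.

## 5 Hardness of graph inference

For fixed $K$ and $\Sigma$, the instances written in unary form a sparse set, so strong NP-hardness would imply P = NP [19]. We use instead the classes $\mathrm E=\mathrm{DTIME}(2^{O(k)})$ and $\mathrm{NE}=\mathrm{NTIME}(2^{O(k)})$, where $k$ is the input length. Their equality would imply EXP = NEXP.

In this section, a label $X$ also denotes the set of vertices with that label, and $d_X(u)=|\Gamma(u)\cap X|$. We have $occ(X,G)=|X|$ and
$$occ(XY,G)=\sum_{u\in X}d_Y(u),\qquad occ(YXZ,G)=\sum_{u\in X}d_Y(u)\big(d_Z(u)-[Y=Z]\big).\tag{5}$$
Here a bracketed statement is $1$ if true and $0$ otherwise.

A *moment* of $X$ is the sum over $u\in X$ of a polynomial of degree at most two in the numbers $d_Y(u)$. By (5), moments are linear functions of $\boldsymbol f_2(G)$, and together they determine it. In particular, we can require an affine equation in the degrees to hold at every vertex of $X$, by setting the sum of the squared errors to zero. This extends the use of second moments to force regularity in [14].

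### 5.1 Tableaux and cyclic colorings

Let $L$ be the acceptance problem for nondeterministic machines with a time bound written in binary. It belongs to NE, is NE-hard under linear time reductions, and is NEXP-hard under polynomial time reductions. Identify a word $z$ of length $k$ with the integer $x<2^{k+1}$ whose binary expansion is $1z$. Then $\{1^x:x\in L\}$ is in NP.

Consequently, there are a fixed deterministic one-tape machine and a fixed integer $\kappa\ge2$ with the following property. Put $m=(x+2)^\kappa$. Start the machine on cell $1$ of a tape of $m-1$ cells, whose first track reads $1^x0^{m-1-x}$ and whose second track holds arbitrary bits. The machine stays on this tape and halts on cell $1$ within $m-1$ steps. It accepts for some second track if and only if $x\in L$.

A *tableau* for $x$ is an $m\times m$ array whose rows are the successive configurations of such a run, each preceded by a symbol $\#$. A halting configuration is repeated. Each entry below row $0$ is a fixed function $\delta$ of the three entries above it. Positions beyond the sides count as $\#$, and $\delta(\cdot,\#,\cdot)=\#$.

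For a fixed loopless directed multigraph $H$ without isolated vertices, with a distinguished arc $e_0$, consider the following problem.

**CYCLIC COLORING**

**Instance:** A positive integer $N$ and a shift $s_e\in\{0,\dots,N-1\}$ for each arc $e$, all in binary.

**Question:** Is there a map $\chi:V(H)\times\mathbb Z_N\to\{0,1,2\}$ such that, for every arc $e=(h,h')$ and every $i$,
$$\chi(h,i)=\chi(h',i+s_e)\iff(e,i)=(e_0,0)\,?$$

**Lemma 4** *For some fixed $H$ and $e_0$, there is a polynomial time reduction from $L$ to CYCLIC COLORING with $N=2^{O(k)}$.*

*Proof.* Put $N=m^2$ and write a tableau row by row as a sequence $S(i)$, $i\in\mathbb Z_N$. Suppose that the bit sequence $o(i)=[i=0]$ is available.

For $\ell\in\{x+1,m\}$, introduce a bit sequence $g_\ell$. Require $g_\ell(i)=1$ if $o(i)=1$, require $g_\ell(i)=0$ if $o(i-\ell)=1$, and require $g_\ell(i)=g_\ell(i-1)$ otherwise. This forces $g_\ell(i)=[0\le i<\ell]$. Now $S$ is an accepting tableau for $x$ exactly when the following hold for all $i$.

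- If $o(i)=1$, then $S(i)=\#$.
- If $g_m(i)=1$ and $o(i)=0$, then $S(i)$ has first track $g_{x+1}(i)$ and any bit on its second track. It carries the head in the initial state if $o(i-1)=1$, and no head otherwise.
- If $g_m(i)=0$, then $S(i)=\delta(S(i-m-1),S(i-m),S(i-m+1))$.
- If $o(i+m-1)=1$, then $S(i)$ carries the accepting state.

Encode the symbols in binary and add auxiliary bit sequences. The requirements become one fixed 3-CNF formula, imposed for every $i$, whose variables are entries of bit sequences at positions $i+s$. Only $N$ and the offsets $s$ depend on $x$.

Apply the standard reduction from 3-SAT to 3-coloring [13] at every $i$. It uses a palette triangle on vertices *true*, *false* and *base*, a triangle on each variable, its negation and *base*, and a fixed gadget on new vertices for each clause. An arc from a clause gadget to a literal receives the offset of that literal as its shift. All the other arcs just described have shift $0$.

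Add an arc of shift $1$ for each ordered pair of distinct palette vertices. These arcs force the colors of the palette to be independent of $i$. Finally, let $e_0$ go from the variable $o$ to *true*, with shift $0$. It imposes exactly the condition $o(i)=[i=0]$. □

### 5.2 Hardness of GIPF with $K=2$

The reduction must compare values stored at many pairs of vertices while using only a fixed number of labels. We do this by forcing the degrees of the vertices to serve as addresses.

Let $X,Y,W$ be different labels with $|X|=|Y|=M$. Suppose that the vertices of $X$ have a *value* $c$ given by an integer linear form in their degrees, and likewise, with a possibly different form, for $Y$. For $x\in X$ and $y\in Y$, define the *positions*
$$t(x)=d_Y(x)-1,\qquad t(y)=M-d_X(y).$$
We call $(X,Y,W)$ a *link* if the following hold.

- (L1) $d_W(x)=6t(x)+2c(x)+1$ for all $x\in X$, and $d_W(y)=6t(y)+2c(y)$ for all $y\in Y$.
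- (L2) $M\cdot occ(XW,G)+occ(XYW,G)=occ(YXW,G)+occ(XWY,G)$.
- (L3) $\sum_{x}t(x)^j=\sum_{y}t(y)^j=\sum_{i=0}^{M-1}i^j$ for $j=1,2$.
- (L4) $\sum_xc(x)=\sum_yc(y)$.

All these conditions can be written as linear equations in $\boldsymbol f_2(G)$.

**Lemma 5** *In a link, $t$ maps each of $X$ and $Y$ bijectively onto $\{0,\dots,M-1\}$, and $t(x)=t(y)$ implies $c(x)=c(y)$.*

*Proof.* We use a form of Goodman's counting identity [15]. For $(x,y,w)\in X\times Y\times W$, let $\alpha,\beta,\gamma$ indicate the edges $xy,yw,xw$. Then
$$\alpha\beta(1-\gamma)+(1-\alpha)(1-\beta)\gamma=\gamma+\alpha\beta-\alpha\gamma-\beta\gamma.$$
By (L2), the right side sums to zero over all triples. Hence both terms on the left always vanish. This means that $\Gamma(y)\cap W\subseteq\Gamma(x)\cap W$ if $x$ and $y$ are adjacent, and that the reverse inclusion holds otherwise. By (L1), $d_W(x)$ is odd and $d_W(y)$ is even. Therefore
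$$x\text{ and }y\text{ are adjacent}\iff d_W(y)<d_W(x).\tag{6}$$

Order $X$ as $x_0,\dots,x_{M-1}$ by nondecreasing $d_W$. By (6), the neighbors of $y$ in $X$ form a final segment, so they are the $x_i$ with $i\ge t(y)$. Counting edges with weights and using (L3), we get
$$\sum_i(2i+1)(t(x_i)+1)=\sum_y\big(M^2-t(y)^2\big)=\sum_{j=0}^{M-1}(M^2-j^2)=\sum_i(2i+1)(i+1).$$
Since $\sum_it(x_i)=\sum_ii$, this gives $\sum_ii\,t(x_i)=\sum_ii^2$. Since also $\sum_it(x_i)^2=\sum_ii^2$, we obtain $\sum_i(t(x_i)-i)^2=0$. Thus $t(x_i)=i$.

It follows that exactly $i+1$ vertices $y$ have $t(y)\le i$, for each $0\le i<M$. As $t(y)\ge0$, the map $t$ is bijective on $Y$ as well. The vertex $y_i$ at position $i$ is adjacent to $x_i$, so (6) and (L1) give $c(y_i)\le c(x_i)$. By (L4), all these inequalities are equalities. □

Conversely, every sequence $c_0,\dots,c_{M-1}\in\{0,1,2\}$ has a *standard link*. Its vertices are $x_t,y_t$ for $0\le t<M$ and $w_j$ for $0\le j<6M$. Its edges are
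$$x_ty_{t'}\ \ (t'\le t),\qquad x_tw_j\ \ (j\le6t+2c_t),\qquad y_tw_j\ \ (j<6t+2c_t).$$
If $x_t$ and $y_t$ have value $c_t$, then (L1), (L3) and (L4) are immediate. Since $6t+2c_t$ is strictly increasing, the inclusions in the proof above hold, and hence so does (L2). For $0\le j\le5$, we also have
$$d_X(w_{6t+j})=M-1-t+[j\le2c_t],\qquad d_Y(w_{6t+j})=M-1-t+[j<2c_t].\tag{7}$$

Now take an instance of CYCLIC COLORING and put $M=12N$. The alphabet $\Sigma_0$ consists of a label $X_h$ for each vertex $h$ of $H$, labels $Y_e,W_e,W'_e$ for each arc $e$, nine labels $F_{ab}$ with $a,b\in\{0,1,2\}$, and two labels $R,A$. It does not depend on the instance. Define
$$c(u)=\sum_{a,b}a\,d_{F_{ab}}(u),\qquad c'(u)=\sum_{a,b}b\,d_{F_{ab}}(u),\qquad\eta(u)=\sum_ad_{F_{aa}}(u).$$
For $e=(h,h')$ and $y\in Y_e$, put $t(y)=M-d_{X_h}(y)$ and $t'(y)=M-d_{X_{h'}}(y)$. We impose the following conditions.

- (C1) Each $X_h$ and each $Y_e$ has $M$ vertices, all satisfying $\sum_{a,b}d_{F_{ab}}(u)=1$.
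- (C2) For $e=(h,h')$, both $(X_h,Y_e,W_e)$ and $(X_{h'},Y_e,W'_e)$ are links. The value is $c$ throughout, except that the second link uses $c'$ on $Y_e$.
- (C3) For each $x\in X_h$, the number $d_{Y_e}(x)$ is the same for all arcs $e$ incident with $h$.
- (C4) Each $y\in Y_e$ satisfies $t'(y)=t(y)+12s_e-M\,d_R(y)$.
- (C5) $\sum_{y\in Y_e}\eta(y)=0$ for $e\ne e_0$, while $\sum_{y\in Y_{e_0}}\eta(y)=12$ and $\sum_{y\in Y_{e_0}}\eta(y)t(y)=66$.

They form a system $\mathcal S$ of linear equations in $\boldsymbol f_2(G)$, which can be written down in polynomial time.

**Lemma 6** *If the feature vector of some graph satisfies $\mathcal S$, then the instance of CYCLIC COLORING has a solution.*

*Proof.* By Lemma 5 and (C3), the vertices of $X_h$ have positions $0,\dots,M-1$, independently of the link. Let $\chi(h,i)$ be the value of the vertex at position $12i$. It lies in $\{0,1,2\}$ by (C1).

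For $e=(h,h')$, let $y\in Y_e$ have $t(y)=12i$. Lemma 5 and (C4) give $c(y)=\chi(h,i)$ and $c'(y)=\chi(h',i+s_e)$. By (C1), these are equal exactly when $\eta(y)=1$. Twelve distinct nonnegative integers with sum $66$ must be $0,\dots,11$. Hence, by (C5), $\eta(y)=1$ exactly when $e=e_0$ and $i=0$. □

For the converse, the reduction has to produce an entire feature vector without knowing a solution. We achieve this by interleaving twelve permuted copies of the coloring.

**Lemma 7** *A vector $\boldsymbol v$ can be computed from the instance in polynomial time such that, if the instance has a solution, then $\boldsymbol v$ satisfies $\mathcal S$ and is the feature vector of a connected graph. Its one-letter coordinates sum to $O(N)$.*

*Proof.* Let $\chi$ be a solution. Let $\sigma_0,\dots,\sigma_5$ be the permutations of $\{0,1,2\}$, and put $\sigma_{11-j}=\sigma_j$. Take one vertex for each of the labels $F_{ab}$, $R$ and $A$. For $0\le i<N$ and $0\le j<12$, create the following vertices.

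- A vertex of $X_h$ at position $12i+j$. It is adjacent to $F_{aa}$, where $a=\sigma_j(\chi(h,i))$.
- For $e=(h,h')$, a vertex of $Y_e$ with $t=12i+j$ and $t'=(t+12s_e)\bmod M$. It is adjacent to $F_{ab}$, where $a=\sigma_j(\chi(h,i))$ and $b=\sigma_j(\chi(h',i+s_e))$. It is adjacent to $R$ exactly when $i+s_e\ge N$.

Insert the standard links for these positions and values, and join $A$ to every other vertex. The resulting graph is connected, has $O(N)$ vertices and satisfies (C1)–(C5). It remains to compute its moments without knowing $\chi$.

A *block* of $X_h$ or $Y_e$ consists of the twelve vertices with $t=12i+j$ for a fixed $i$. A block of $W_e$ or $W'_e$ consists of the twelve vertices $w_{6t+j'}$ with $t=12i+j$, for fixed $i$ and $j'\in\{0,\dots,5\}$.

By the construction and (7), the vector of degrees of the $j$th vertex of a block has the form $t\boldsymbol u+\boldsymbol g(\sigma_j a,\sigma_j b)$. Here $a,b$ are the values of $\chi$ used in the block, with $b=a$ if only one is used. The vector $\boldsymbol u$ and the function $\boldsymbol g$ are known, and depend on $i$ only through the test $i+s_e\ge N$ in the case of $Y_e$.

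Any quadratic polynomial in the degrees therefore takes the form
$$\lambda t^2+t\,\varphi(\sigma_ja,\sigma_jb)+\psi(\sigma_ja,\sigma_jb)$$
with known $\lambda,\varphi,\psi$. Pairing $j$ with $11-j$, we find that its sum over the block is
$$\lambda\sum_{j=0}^{11}(12i+j)^2+\sum_{\sigma\in S_3}\Big((24i+11)\,\varphi(\sigma a,\sigma b)+2\psi(\sigma a,\sigma b)\Big).$$
This depends on $(a,b)$ only through whether $a=b$, which the instance prescribes.

The block sum is thus a known quadratic polynomial in $i$ on each of at most three intervals, and it can be summed over $i$ in time polynomial in $\log N$. This gives all moments of $X_h$, $Y_e$, $W_e$ and $W'_e$. The degrees of the single vertices $F_{ab},R,A$ toward these classes are among the moments already computed, and the edges between the single vertices are fixed. Hence their moments are known too, and (5) gives $\boldsymbol v$.

These formulas can be evaluated whether or not a solution exists, and they define $\boldsymbol v$ in all cases. □

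The reduction outputs $\boldsymbol v$ if it is a nonnegative integer vector satisfying $\mathcal S$. Otherwise it outputs the zero vector, which is not realizable. Lemmas 4, 6 and 7 show that it reduces $L$ to GIPF, with $n=2^{O(k)}$.

**Theorem 3** *There is a fixed alphabet $\Sigma_0$ with the following properties.*

*(a) Deciding GIPF over $\Sigma_0$ with $K=2$ and binary input is NEXP-complete.*

*(b) For each fixed $K\ge2$, GIPF over $\Sigma_0$ can be decided in time polynomial in $n$ if and only if* E = NE.

*Proof.* The reduction gives the hardness in (a). Guessing a graph on $n$ vertices and counting its paths shows that the problem is in NE, and hence in NEXP.

If E = NE, the problem is decided in $2^{O(\langle\boldsymbol v\rangle)}=n^{O(1)}$ time, since $\langle\boldsymbol v\rangle=O(\log n)$. Conversely, suppose that the problem for $K$ is decided in time polynomial in $n$. A vector for paths of length at most two has only $n^{O(1)}$ extensions to length $K$ with entries at most $n^{K+1}$. Trying all of them decides $L$ in $2^{O(k)}$ time, so E = NE. □

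Taking $D=n$ shows that the running time in Theorem 1 cannot be made polynomial in $D$ unless E = NE.

In the tottering case, we omit the term $[Y=Z]$ from (5). The coordinates are then the homomorphism counts of colored stars with at most two leaves. Since Lemma 6 does not use connectivity, the theorem also holds if disconnected solutions are allowed.

### 5.3 Hardness of GIPF for planar graphs

With paths of length three, a tableau can be encoded directly. Surround it by a new symbol $\bot$ and take the $m\times m$ grid graph, whose vertices we call *cells*. Label the cell $(i,j)$, where $0\le i,j<m$, by $(i\bmod3,\ j\bmod3)$ and the $3\times3$ window centered there. Attach to it $i$ leaves labeled $\xi$ and $j$ leaves labeled $\zeta$. The result is a connected planar graph with $m^3$ vertices.

Apart from the number of ones in row $0$, the rules for an accepting $m\times m$ tableau are conditions on these windows. We allow only the finitely many cell labels that obey the rules.

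Call a cell $u'$ a *right neighbor* of an adjacent cell $u$ if its residues exceed those of $u$ by $(0,1)$ and their windows agree on the corresponding overlap. Define the other three directions likewise. These relations depend only on the labels of the two adjacent cells. The *coordinates* of a cell $u$ are $(d_\xi(u),d_\zeta(u))$. The graph of an accepting tableau for $x$ has the following properties.

- (P1) There are $m^2$ cells. Exactly $x$ of those with $\bot$ above them have a one on the first track.
- (P2) Each cell has no neighbor in a direction in which its window shows $\bot$, and exactly one neighbor in each other direction.
- (P3) Exactly one cell has $\bot$ both above it and to its left, and its coordinates are $(0,0)$. Cells with $\bot$ below have $d_\xi=m-1$, and cells with $\bot$ to the right have $d_\zeta=m-1$.
- (P4) Moving to a right neighbor adds $(0,1)$ to the coordinates, and moving to a lower neighbor adds $(1,0)$.

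Conditions (P1)–(P3) are linear equations in the moments. Given (P2), condition (P4) is a linear equation in $\boldsymbol f_3$. To see this, sum its squared errors over all pairs of a cell and its right or lower neighbor. The terms involving one cell add up to moments, because the label of a cell determines its number of neighbors in each direction. The cross terms add up to multiples of $occ(\xi ab\xi,G)$ and $occ(\zeta ab\zeta,G)$ for cell labels $a,b$. None of these paths can totter.

**Lemma 8** *If some graph satisfies* (P1)–(P4)*, then $x\in L$.*

*Proof.* Start at the cell with coordinates $(0,0)$ given by (P3), and move down as long as possible. The first coordinate increases by one at each step, so the walk ends. By (P2) and (P3), it ends at $(m-1,0)$. Moving right from each visited cell in the same way, we find every coordinate pair in $\{0,\dots,m-1\}^2$.

By (P1), each pair occurs exactly once and there are no other cells. By (P4), the neighbor relations are therefore those of the grid. The windows agree on their overlaps, so their centers form an array that obeys the rules. It has $x$ ones on the first track of row $0$, and is thus an accepting tableau for $x$. □

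There are only $m^{O(1)}=2^{O(k)}$ candidate feature vectors for graphs with $m^3$ vertices. We can enumerate those satisfying the equations and solve GIPF for each. If $x\in L$, one of them is realized by a connected planar graph. Otherwise, by Lemma 8, none is realized by any graph. This proves:

**Theorem 4** *There is a fixed alphabet such that, unless* E = NE*, GIPF with $K=3$ cannot be decided in time polynomial in $n$ for any class containing all planar graphs.*

A minor-closed class of unbounded treewidth contains all planar graphs [23]. Theorems 2 and 4 therefore give:

**Corollary 2** *Assume* E ≠ NE*, and let $\mathcal C$ be a nonempty minor-closed class. Then GIPF for $\mathcal C$ is solvable in time polynomial in $n$ for every fixed $K$ and $\Sigma$ if and only if $\mathcal C$ has bounded treewidth.*

## 6 Conclusion

The main theorem of [1] assumes both that the graph is a tree and that its degree is bounded. Either assumption can be removed, but not both unless E = NE. For fixed $K$ and $\Sigma$, the results are as follows.

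- For graphs of bounded degree, GIPF is solved in $O(n)$ time and decided in $(\log n)^{O(1)}$ time.
- For graphs of bounded treewidth, it is solved in time polynomial in $n$. Unless E = NE, no minor-closed class of unbounded treewidth has such algorithms for all $K$ and $\Sigma$.
- For unrestricted graphs, it is NEXP-complete for $K=2$ and some fixed $\Sigma$.

The constants in Theorem 1 are very large, and we make no claim of practical efficiency. The alphabet in Theorem 3 is also large, and the least size that gives hardness remains to be determined. Finally, Theorem 1 relies on the definition in [1], under which a path may revisit a vertex. If only paths with distinct vertices are counted, recurrence (1) fails for $K\ge3$ in graphs with short cycles, and the theorem does not cover that variant.
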